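# A Linear Edge Coloring Bound for Hereditary Classes of Hypergraphs

Claude

*Autonomous unpublished manuscript*

We study classes of hypergraphs that are closed under deleting vertices and hyperedges. We prove that if the chromatic index in such a class is bounded by any function of the maximum degree $\Delta$, then it is $\mathcal O(\Delta)$, and the matching LP has bounded integrality gap. In particular, both conclusions hold for partitioned hypergraphs with balanced parts of arbitrary size. If the vertex set splits into $t$ sets that induce balanced hypergraphs, the best constant in both bounds is of order $t2^t$.

## 1 Introduction

By König's theorem, a bipartite multigraph of maximum degree $\Delta$ splits into $\Delta$ matchings. Berge [6] proved the same for balanced hypergraphs. More generally, if $\alpha\Delta$ matchings suffice even when hyperedges are repeated, then the matching LP has integrality gap at most $\alpha$. Beckenbach and Borndörfer [5] bounded this gap by $2\sqrt d$ for partitioned hypergraphs with parts of size at most $d$. This raises the question of which structure gives a constant bound when parts and hyperedges may be arbitrarily large.

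We show that for hereditary classes there is no intermediate behavior: either the chromatic index is unbounded at some fixed maximum degree, or it is linear in the maximum degree. Equivalently, if the line graphs of a hereditary class of hypergraphs are $\chi$-bounded, then they are linearly $\chi$-bounded. For hereditary classes of graphs, in contrast, optimal $\chi$-bounding functions can grow arbitrarily fast [8].

It follows that a linear bound for all subhypergraphs of the parts passes to the whole partitioned hypergraph, whatever the part size. We also obtain König's theorem up to a constant factor for hypergraphs without long odd cycles, and for hypergraphs composed of $t$ balanced sides. In the last case we determine the order of the factor.

## 2 Definitions

We first fix the notation. Hypergraphs $H=(V,E)$ are finite, and hyperedges may be repeated or empty. We write $\delta(v)$ for the set of hyperedges containing $v$, and $\Delta(H)$ for the maximum degree, taken to be at least $1$. The *line graph* has node set $E$ and joins intersecting hyperedges. Its chromatic number is the *chromatic index* $\chi'(H)$. A class of graphs is *$\chi$-bounded* if the chromatic number of its members is bounded by a function of the clique number. We put $[n]=\{1,\dots,n\}$ and $x(S)=\sum_{e\in S}x_e$.

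**Definition.** For $U\subseteq V$ and $S\subseteq E$, the hypergraph with vertex set $U$ and one hyperedge $e\cap U$ for each $e\in S$ is a *subhypergraph* of $H$. If $S=E$, we denote it by $H[U]$. A class is *hereditary* if it is closed under taking subhypergraphs. We set
$$\chi'_k(H)=\max\{\chi'(H') : H' \text{ is a subhypergraph of } H,\ \Delta(H')\le k\}.$$

Subhypergraphs correspond to submatrices of the incidence matrix. A *cycle* of $H$ is a subhypergraph that is a graph cycle of length at least three, and $H$ is *balanced* if it has no odd cycle. At maximum degree two, every cycle of the line graph gives a cycle of the same length in the hypergraph. Hence balanced hypergraphs satisfy $\chi'_2(H)\le2$.

**Definition.** A *fractional matching* is a vector $x\in[0,1]^E$ with $x(\delta(v))\le1$ for all $v$. The *integrality gap* of $H$ is the least $\alpha$ such that for all weights $w\ge0$ and all fractional matchings $x$, some matching $M$ satisfies $w^{\mathsf T}x\le\alpha\, w(M)$.

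We call $H$ *$\alpha$-decomposable* if, for every fractional matching $x$ and every positive integer $k$ with $kx$ integral, $kx$ is a sum of at most $\alpha k$ incidence vectors of matchings.

If $H$ is $\alpha$-decomposable, the choice $x\equiv1/\Delta(H)$ gives $\chi'(H)\le\alpha\Delta(H)$. Decomposing a rational optimal solution and taking the heaviest matching shows that the integrality gap is at most $\alpha$.

The following structure was introduced by Borndörfer and Heismann [7].

**Definition.** A hypergraph is *partitioned* if $V$ is the disjoint union of two sides $V_1$ and $V_2$, each side is divided into *parts*, and every hyperedge meets at most one part of each side.

In [5, 7] it is also required that $|V_1|=|V_2|$ and $|e\cap V_1|=|e\cap V_2|$ for all $e$. We do not need these conditions.

## 3 Chromatic Index and Integrality Gap

The bound in [5] uses the fractional local ratio method of Bar-Yehuda et al. [3], as applied by Chan and Lau [11]. One finds a hyperedge whose neighborhood in the line graph has small $x$-value, and proceeds by induction. The sampling argument of Clarkson and Shor [13] provides such a hyperedge whenever the subhypergraphs of maximum degree two have line graphs of bounded average degree. In geometry these line graphs appear as Delaunay graphs [1], and sparsity of this kind underlies the coloring and packing bounds in [9, 10, 14].

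A hyperedge with a small neighborhood need not exist even in a balanced hypergraph. In the dual of $K_{n,n}$ with $x\equiv\frac12$, every neighborhood has value at least $n/2$. We therefore look for a sparse *subgraph* of the line graph whose stable sets are hypergraphs of bounded maximum degree. It will come from LP duality, and the dual will be bounded by a sampling lemma.

Related sampling results for cut problems are due to Barak et al. [4] and to Rudelson and Vershynin [18]. The use of symmetrization and contraction follows [18]. We need the following inequality of Maurer [17]. If $\psi:\mathbb R^c\to\mathbb R$ is $1$-Lipschitz for the Euclidean norm, and $h_e(\phi)\in\mathbb R^c$ with $e$ and $\phi$ ranging over finite sets, then
$$\mathbb E\max_\phi\sum_e\sigma_e\,\psi(h_e(\phi))\le\sqrt2\;\mathbb E\max_\phi\sum_e\sum_{j=1}^c\sigma_{ej}\,h_{e,j}(\phi). \tag{1}$$
Here $\sigma_e$ and $\sigma_{ej}$ are independent uniform signs.

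Let $J$ assign nonnegative weights $J_{ef}=J_{fe}$ to the unordered pairs of distinct elements of $E$, and let $|J|$ be their sum. For $u\in\mathbb R_{\ge0}^E$ define
$$\mu_J(u)=\min_{\phi:E\to[c]}\ \sum_{\{e,f\}:\,\phi(e)=\phi(f)}J_{ef}\,u_eu_f .$$

**Lemma 1.** *Let $E_1,\dots,E_L$ be a partition of $E$ such that $J$ vanishes inside each class. Let $p\in(0,1]^E$ and $\lambda\in\mathbb R_{\ge0}^E$ satisfy $J_{ef}\le p_e\lambda_f$ for all $e\ne f$. Let $\eta_e$, $e\in E$, be independent, equal to $1/p_e$ with probability $p_e$ and to $0$ otherwise. Then*
$$\mu_J(\mathbf 1)\le\mathbb E\,\mu_J(\eta)+4\sqrt{cL\,\lambda(E)\,|J|}.$$

*Proof.* Let $u^i$ agree with $\eta$ on $E_1\cup\dots\cup E_i$ and equal $1$ elsewhere. Then $u^0=\mathbf 1$ and $u^L=\eta$. Fix $i$ and condition on $u=u^{i-1}$.

For a coloring $\phi:E\setminus E_i\to[c]$, let $R(\phi)$ be the sum of $J_{ef}u_eu_f$ over its monochromatic pairs. For $e\in E_i$ put
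$$h_{e,j}(\phi)=\sum_{f\notin E_i:\,\phi(f)=j}J_{ef}u_f,\qquad g_e(\phi)=\min_{j\in[c]}h_{e,j}(\phi).$$
Since $J$ vanishes inside $E_i$, the elements of $E_i$ can choose their best colors separately. Thus
$$\mu_J(u^{i-1})=\min_\phi\Big(R(\phi)+\sum_{e\in E_i}g_e(\phi)\Big),\qquad \mu_J(u^{i})=\min_\phi\Big(R(\phi)+\sum_{e\in E_i}\eta_eg_e(\phi)\Big).$$
Consequently $\mu_J(u^{i-1})-\mu_J(u^i)\le\max_\phi\sum_{e\in E_i}(1-\eta_e)g_e(\phi)$.

Let $\eta'$ be an independent copy of $\eta$. We have $\mathbb E\eta'_e=1$, and the variables $\eta'_e-\eta_e$ are independent and symmetric. By Jensen's inequality,
$$\mathbb E\max_\phi\sum_{e\in E_i}(1-\eta_e)g_e(\phi)\le\mathbb E\max_\phi\sum_{e\in E_i}\sigma_e(\eta'_e-\eta_e)g_e(\phi)\le2\,\mathbb E\max_\phi\sum_{e\in E_i}\sigma_e\eta_eg_e(\phi).$$
The minimum of the coordinates is $1$-Lipschitz, so we can apply (1) to the vectors $\eta_eh_e(\phi)$ for fixed $\eta$. With $X_{f,j}=\sum_{e\in E_i}\sigma_{ej}\eta_eJ_{ef}$, the last expression is at most
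$$2\sqrt2\;\mathbb E\max_\phi\sum_{f\notin E_i}u_fX_{f,\phi(f)}=2\sqrt2\sum_{f\notin E_i}u_f\,\mathbb E\max_{j}X_{f,j}.$$

Write $J(E_i,f)=\sum_{e\in E_i}J_{ef}$. Then
$$\mathbb EX_{f,j}^2=\sum_{e\in E_i}J_{ef}^2/p_e\le\lambda_fJ(E_i,f),$$
and therefore $\mathbb E\max_jX_{f,j}\le\sqrt{c\lambda_fJ(E_i,f)}$. We remove the conditioning, using $\mathbb Eu_f=1$, and sum over $i$. The Cauchy–Schwarz inequality gives
$$\mu_J(\mathbf 1)-\mathbb E\,\mu_J(\eta)\le2\sqrt{2c}\sum_{i=1}^L\sum_{f\notin E_i}\sqrt{\lambda_fJ(E_i,f)}\le2\sqrt{2c}\,\sqrt{L\lambda(E)\cdot2|J|}.\qquad\square$$

We can now construct the sparse subgraph. The only assumption concerns subhypergraphs of maximum degree two.

**Theorem 2.** *Let $c\ge2$ be an integer with $\chi'_2(H)\le c$, and let $x$ be a fractional matching of $H$. There are sets $N(e)\subseteq E\setminus\{e\}$ with*
$$x(N(e))\le648\,c^9\quad\text{for all } e\in E$$
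*such that any $c+1$ hyperedges with a common vertex include two hyperedges $e,f$ with $f\in N(e)$. For fixed $c$ and rational $x$, the sets can be computed in polynomial time.*

*Proof.* A hyperedge $f$ with $x_f=0$ can be added to all sets $N(e)$, $e\neq f$, at no cost. So we assume $x>0$. Let $\mathcal T$ be the family of all sets of $c+1$ hyperedges with a common vertex, and put $m=\binom{c+1}2$. Consider the following linear program, which has a variable $z_{ef}\ge0$ for each ordered pair $e\ne f$:
$$\begin{aligned}\min\ \ &z_0\\ \text{subject to}\ \ &\sum_{e,f\in T,\ e\ne f}z_{ef}\ge1&&\forall\,T\in\mathcal T\\ &\sum_{f\ne e}x_fz_{ef}\le z_0&&\forall\,e\in E.\end{aligned}\tag{2}$$
Let $Y$ be its optimal value. By duality there are $y\in\mathbb R_{\ge0}^{\mathcal T}$ and $\lambda\in\mathbb R_{\ge0}^E$ with $\sum_Ty_T=Y$, $\lambda(E)=1$, and
$$J_{ef}:=\sum_{T\ni e,f}y_T\le x_e\lambda_f\quad\text{for all } e\ne f. \tag{3}$$
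Note that $|J|=mY$.

Put $L=4m$. A random partition of $E$ into $L$ classes has expected weight $|J|/L=Y/4$ inside the classes. Fix a partition for which this weight is at most $Y/4$, and obtain $J'$ from $J$ by setting the weights inside the classes to zero. Every coloring with $c$ colors has a monochromatic pair in each $T\in\mathcal T$. Hence $\mu_J(\mathbf 1)\ge Y$, and
$$\mu_{J'}(\mathbf 1)\ge\tfrac34Y. \tag{4}$$

Now let $p=x/L$, take $\eta$ as in Lemma 1, and let $S$ be its support. Consider the subhypergraph given by $S$ and the vertices $v$ with $|\delta(v)\cap S|=2$. It has a proper edge coloring with $c$ colors, which we extend arbitrarily to $E$.

For each pair with $J'_{ef}>0$, fix in advance a vertex $v\in e\cap f$. Under our coloring, this pair can contribute only if $e,f\in S$ and $S$ contains a third member of $\delta(v)$. The latter event is independent of $\eta_e,\eta_f$ and has probability at most $p(\delta(v))\le1/L$. Since $\mathbb E\,\eta_e\eta_f=1$, we get
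$$\mathbb E\,\mu_{J'}(\eta)\le|J'|/L\le\tfrac14Y. \tag{5}$$

By (3), Lemma 1 applies to $J'$, $p$, and $L\lambda$. Together with (4) and (5), it yields
$$\tfrac12Y\le4\sqrt{cL^2mY}=16\sqrt{cm^3Y},$$
so $Y\le1024\,cm^3$.

Finally, take an optimal solution of (2) and set $N(e)=\{f:z_{ef}\ge1/(2m)\}$. Each $T\in\mathcal T$ has $2m$ ordered pairs, so one of them satisfies $f\in N(e)$. As $m\le\frac34c^2$, we have $x(N(e))\le2mY\le2048\,cm^4\le648\,c^9$. For fixed $c$, the program (2) has polynomial size. $\square$

The number $c+1$ cannot be lowered to $c$. Take $c$ groups of $n$ hyperedges, and for each transversal of the groups one vertex lying in exactly its members. Then $\chi'_2\le c$, and $x\equiv1/c$ is a fractional matching. If the sets $N(e)$ have bounded size, a random transversal contains a pair with $f\in N(e)$ only with probability $\mathcal O(1/n)$.

The next theorem is our main result. The basic case is $t=1$. We allow several vertex sets for use in Section 4.

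**Theorem 3.** *Let $V=V_1\cup\dots\cup V_t$, and let $c\ge2$ and $C\ge1$ be integers with*
$$\chi'_2(H[V_i])\le c\quad\text{and}\quad\chi'_c(H[V_i])\le C\qquad\text{for all } i\in[t].$$
*Then $H$ is $\alpha$-decomposable for $\alpha=1300\,t\,c^9C^t$. In particular, $\chi'(H)\le\alpha\Delta(H)$ and the integrality gap of $H$ is at most $\alpha$.*

*Proof.* Let $x$ be a fractional matching with $kx$ integral. Apply Theorem 2 to each $H[V_i]$, and let $N(e)$ be the union of the $t$ sets obtained for $e$. Then $x(N(e))\le K:=648\,tc^9$.

Let $F$ be the graph on $E$ that joins $e$ and $f$ if $f\in N(e)$ or $e\in N(f)$. Every vertex of $H$ lies in at most $c$ members of any stable set $S$ of $F$. Thus, for each $i$, the subhypergraph given by $V_i$ and $S$ has a proper edge coloring with $C$ colors. The common refinement of these $t$ colorings splits $S$ into at most $C^t$ matchings of $H$.

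It remains to write $kx$ as a sum of at most $(2K+1)k$ stable sets of $F$. Replace each node $e$ by a clique of $kx_e$ copies, and join all copies of adjacent nodes. Any $n$ copies span at most $n\big(Kk+\frac{k-1}2\big)$ edges. Every nonempty subgraph therefore has a node of degree less than $(2K+1)k$, and greedy coloring uses at most $(2K+1)k$ colors. Since $2K+1\le1300\,tc^9$, the claim follows. $\square$

**Corollary 4.** *For a hereditary class $\mathscr C$ of hypergraphs, the following are equivalent.*

1. *The line graphs of the members of $\mathscr C$ are $\chi$-bounded.*
2. *There is a function $g$ with $\chi'(H)\le g(\Delta(H))$ for all $H\in\mathscr C$.*
3. *There is a constant $\alpha$ such that every $H\in\mathscr C$ is $\alpha$-decomposable.*
4. *There is a constant $\alpha$ with $\chi'(H)\le\alpha\Delta(H)$ for all $H\in\mathscr C$.*

*Proof.* If 2 holds, we may take $g$ integral and nondecreasing with $g(2)\ge2$. Theorem 3 with $t=1$, $c=g(2)$, and $C=g(c)$ gives 3. We have already seen that 3 implies 4. Each $\delta(v)$ is a clique of the line graph, so 4 implies 1.

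Suppose that 1 holds. There are triangle-free graphs of arbitrarily large chromatic number, so some graph $G$ on $n\ge3$ nodes is not the line graph of any member of $\mathscr C$. To prove 2, it suffices to show that no $H\in\mathscr C$ has $r=n^3\Delta(H)$ pairwise intersecting hyperedges.

Assume otherwise, and fix a common vertex for each pair of these hyperedges. Call a triple bad if the vertex fixed for two of its members lies in the third. There are at most $\binom r2\Delta(H)$ bad triples. The expected number of bad triples in a random $n$-subset is at most
$$3\Delta(H)\binom n3\Big/(r-2)<1.$$
Choose an $n$-subset without bad triples and identify it with the node set of $G$. Keeping only the vertices fixed for the edges of $G$ gives a subhypergraph with line graph $G$, a contradiction. $\square$

We give two extensions of Berge's edge coloring theorem. The first allows short odd cycles.

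**Corollary 5.** *For every $\ell\ge3$ there is a constant $\alpha_\ell$ such that all hypergraphs without odd cycles of length greater than $\ell$ are $\alpha_\ell$-decomposable.*

*Proof.* The class is hereditary. In an induced cycle of length at least four in the line graph, a common vertex of two consecutive hyperedges lies in no other hyperedge of the cycle. So the line graphs have no induced odd cycle of length greater than $\ell$. Such graphs are $\chi$-bounded by a theorem of Chudnovsky, Scott, Seymour, and Spirkl [12], and Corollary 4 applies. $\square$

For the second extension, call $H$ *hereditarily $c$-colorable* if every $S\subseteq E$ can be colored with $c$ colors so that no set $\delta(v)\cap S$ of size at least two is monochromatic. For $c=2$ these are exactly the balanced hypergraphs [6].

**Corollary 6.** *For $c\ge2$, every hereditarily $c$-colorable hypergraph is $1300\,c^{c+8}$-decomposable.*

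*Proof.* A subhypergraph of maximum degree $k\ge2$ splits into $c$ subhypergraphs of maximum degree at most $k-1$. By induction,
$$\chi'_k(H)\le c^{k-1}. \tag{6}$$
Apply Theorem 3 with $t=1$ and $C=c^{c-1}$. $\square$

## 4 Partitioned Hypergraphs

Coloring the two sides of a partitioned hypergraph separately and taking pairs of colors turns linear bounds for the parts into a quadratic bound. Theorem 3 keeps the bound linear.

**Theorem 7.** *Let $H$ be partitioned and let $\alpha$ be a positive integer. Suppose that for every part $P$, every subhypergraph $H'$ of $H[P]$ satisfies $\chi'(H')\le\alpha\Delta(H')$. Then $H$ is $\mathcal O(\alpha^{13})$-decomposable, where the implied constant is absolute.*

*Proof.* A hyperedge meets at most one part of $V_i$, so the parts of one side can be colored independently. Hence $\chi'_k(H[V_i])\le\alpha k$ for all $k$. Apply Theorem 3 with $t=2$, $c=2\alpha$, and $C=2\alpha^2$. $\square$

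It is essential that the hypothesis allows vertices to be deleted. Index the hyperedges by $[n]^2$. Give $V_1$ one vertex with $\delta(v)=\{i\}\times[n]$ for each $i$. Give $V_2$ one vertex with $\delta(v)=\{(i,g(i)):i\in[n]\}$ for each map $g:[n]\to[n]$. Regard each side as one part. On either side alone, every nonempty set of hyperedges has chromatic index equal to its maximum degree. However, any two hyperedges of $H$ intersect, so $\Delta(H)=n$, $\chi'(H)=n^2$, and the integrality gap is at least $n$.

For $t$-partite hypergraphs with $t\geq 2$, the integrality gap is at most $t-1$ by Füredi, Kahn, and Seymour [16]. There each hyperedge has a single vertex on each side. We now allow each side to be an arbitrary balanced hypergraph.

**Theorem 8.** *Let $V=V_1\cup\dots\cup V_t$, where each $H[V_i]$ is balanced, and let $\alpha=7\cdot10^5\,t2^t$. Then $H$ is $\alpha$-decomposable. Given the sets $V_i$ and rational weights $w\ge0$, one can compute in deterministic polynomial time an edge coloring with at most $\alpha\Delta(H)$ colors, and a matching whose weight is at least $1/\alpha$ times the LP optimum.*

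*Proof.* The first claim is Theorem 3 with $c=C=2$. For $k=\Delta(H)$ and $x\equiv1/k$, its proof only requires solving (2) for each side, one greedy coloring, and bipartitions of bipartite graphs. This gives the coloring algorithm.

For the matching, let $x$ be an optimal fractional matching, and take $F$ and $K$ from the proof of Theorem 3. Write $F[e]$ for the closed neighborhood of $e$ in $F$. Every nonempty subset $S$ of the support of $x$ satisfies
$$\sum_{e\in S}x_e\,x(F[e]\cap S)\le\sum_{e\in S}x_e\big(1+2x(N(e))\big)\le(2K+1)\,x(S).$$
So every such $S$ contains a node $e$ with $x(F[e]\cap S)\le2K+1$. Under this condition, the fractional local ratio algorithm [3] finds a stable set of $F$ of weight at least $w^{\mathsf T}x/(2K+1)$ in polynomial time; see also the proof of Theorem 2 in [5]. We split this set into at most $2^t$ matchings by the $t$ bipartitions and return the heaviest. $\square$

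The case $t=2$ covers all partitioned hypergraphs with balanced parts.

## 5 Lower Bounds

We finish with two constructions. The first shows that the order $t2^t$ in Theorem 8 is optimal, even if the sides have totally unimodular incidence matrices. Such hypergraphs are balanced.

**Theorem 9.** *For every $t\ge3$ there is a hypergraph with $V=V_1\cup\dots\cup V_t$ such that each $H[V_i]$ has a totally unimodular incidence matrix, and both $\chi'(H)/\Delta(H)$ and the integrality gap are at least $t2^{t-2}$.*

*Proof.* By Bertrand's postulate there is a prime $q$ with $t/2\le q\le t-1$. Let $\Pi_1,\dots,\Pi_t$ be a list of parallel classes of lines in $\mathbb F_q^2$ that contains all $q+1$ classes. Index the hyperedges by $\{0,1\}^t\times\mathbb F_q^2$.

For each $i$, the blocks $\{s\}\times\ell$ with $s\in\{0,1\}^t$ and $\ell\in\Pi_i$ partition $E$. For every block $B$ with $s_i=0$ and every block $B'$ with $s_i=1$, put a vertex with $\delta(v)=B\cup B'$ into $V_i$. The incidence matrix of $H[V_i]$ arises from the edge-node matrix of a bipartite graph by repeating columns, so it is totally unimodular.

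Any two hyperedges $(s,p)$ and $(s',p')$ intersect. If $s_i\ne s'_i$, they meet in $V_i$. If $s=s'$, the line through $p$ and $p'$ belongs to some $\Pi_i$, so they lie in a common block for this $i$. Thus $\chi'(H)=|E|=2^tq^2$, while $\Delta(H)=2q$. The fractional matching $x\equiv1/(2q)$ has value $2^{t-1}q\ge t2^{t-2}$, and every matching has at most one hyperedge. $\square$

The second construction shows that the factor in Corollary 6 cannot be polynomial in $c$. We use the following theorem of Ahlswede and Khachatrian [2] and Frankl and Tokushige [15]. If $q\ge a+2$ and $n\ge a+1$, then a set of vectors in $[q]^n$ that pairwise agree in at least $a+1$ coordinates has at most $q^{n-a-1}$ members.

**Theorem 10.** *For every integer $a\ge2$ there are arbitrarily large $c$ and hereditarily $c$-colorable hypergraphs $H$ for which both $\chi'(H)/\Delta(H)$ and the integrality gap are at least $c^a$.*

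*Proof.* Take the complete $a$-ary tree of height $h$. Number its nodes $1,\dots,D$ so that children precede parents, and let $T_i$ be the node set of the subtree rooted at $i$. Assign an integer $q_i\ge a+2$ to each node. The parameters are chosen in Step 5.

*Step 1: Hyperedges.* The hyperedges are indexed by sequences $e=(e_1,\dots,e_D)$ of vectors. We generate them depth first, in lexicographic order. Call a sequence $f$ an *$l$-neighbor* of a sequence or prefix $e$ if

- the first $l-1$ entries of $e$ and $f$ coincide,
- $f_l$ precedes $e_l$, and
- $f_l$ and $e_l$ agree in at most $a$ coordinates.

Let $B_j(e)$ be the set of all $l$-neighbors of $e$ with $l\in T_j$. It depends only on $e_1,\dots,e_j$.

When the prefix $(e_1,\dots,e_{i-1})$ is reached, all its neighbors have already been generated. If $i$ has children $j_1,\dots,j_a$, put
$$Z_i(e)=B_{j_1}(e)\times\dots\times B_{j_a}(e).$$
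If $i$ is a leaf, put $Z_i(e)=\emptyset$. The next entry $e_i$ ranges, in any fixed order, over all maps $Z_i(e)\cup\{0,\dots,a\}\to[q_i]$.

*Step 2: Vertices.* For an $i$-neighbor $f$ of $e$ we define a set $R(e,f)$ by recursion on $i$. Let $z^1,\dots,z^b$ be the coordinates in $Z_i(e)$ on which $e_i$ and $f_i$ agree, so that $b\le a$. Let $g^r\in B_{j_r}(e)$ be the $r$-th component of $z^r$, and put
$$R(e,f)=\{f\}\cup R(e,g^1)\cup\dots\cup R(e,g^b).$$
For each such pair $(e,f)$ create a vertex with $\delta(v)=\{e\}\cup R(e,f)$.

The subtrees of different children are disjoint. By induction, $R(e,f)$ consists of $l$-neighbors of $e$ for distinct values $l\in T_i$. In particular, $\Delta(H)\le D+1$. Also, $R(e,g)\subseteq R(e,f)$ for all $g\in R(e,f)$.

*Step 3: Matchings.* Let $w(e)$ be the probability of obtaining $e$ when its entries are chosen one after another, uniformly at random. Consider the members of a matching that have a given prefix of length $i-1$. None is an $i$-neighbor of another, so their $i$-th entries pairwise agree in at least $a+1$ coordinates. By the cited theorem, they use at most a fraction $q_i^{-a-1}$ of the possible entries.

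Hence every matching has weight at most $1/P$, where $P=\prod_iq_i^{a+1}$. Since $w(E)=1$, we get $\chi'(H)\ge P$. The fractional matching $x\equiv1/(D+1)$ shows that the integrality gap is at least $P/(D+1)$.

*Step 4: Colorings.* Fix $S\subseteq E$. Call a pair $g,g'\in S$ *$l$-exposed* if $g$ is an $l$-neighbor of $g'$ and $g_l(z)\ne g'_l(z)$ for all $z\in Z_l(g')\cap S^a$.

Suppose that $\delta(v)=\{e\}\cup R(e,f)$ contains at least two members of $S$. Among them, let $g$ be the $l$-neighbor of $e$ with the smallest $l$, and let $g'$ be any other one. Then $g'$ and $e$ have the same first $l$ entries. If $g_l(z)=e_l(z)$ for some $z\in Z_l(e)\cap S^a$, then a component of $z$ lies in $R(e,g)\cap S$. This component is an $l'$-neighbor of $e$ with $l'<l$, contrary to the choice of $g$. So $g,g'$ is $l$-exposed, and it suffices to give every exposed pair two different colors.

We construct colorings $\phi_i$ of $S$ that separate the $l$-exposed pairs for all $l\in T_i$. For a leaf $i$, put $\phi_i(e)=e_i$, which uses at most $q_i^{a+1}$ colors. For an inner node $i$, the color $\phi_i(e)$ has one component for each child and one last component:

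- The component for the child $j$ is a new symbol $*$ if $B_j(e)\cap S=\emptyset$, and $\phi_j(e)$ otherwise.
- If no $*$ occurs, the last component is $e_i(z)$, where $z$ is the lexicographically first element of $Z_i(e)\cap S^a$. Otherwise it is $(e_i(0),\dots,e_i(a))$.

Let $g,g'$ be $l$-exposed. If $l\in T_j$ for a child $j$, then $g\in B_j(g')\cap S$. The component of $g'$ for this child is therefore $\phi_j(g')$, which differs from both $*$ and $\phi_j(g)$. If $l=i$, then $g$ and $g'$ have the same first $i-1$ entries, so their last components are read from the same coordinates. If no $*$ occurs, these components differ because the pair is exposed. Otherwise they differ because $g_i$ and $g'_i$ agree in at most $a$ coordinates.

If the coloring for each child uses at most $C$ colors, then $\phi_i$ uses at most
$$C^aq_i+a(C+1)^{a-1}q_i^{a+1} \tag{7}$$
colors.

*Step 5: Parameters.* Give the leaves $q_i=Q$, and put $C_0=Q^{a+1}$. Give the nodes of height $s+1$ the value $q_i=\lceil C_s^{1/a}\rceil$, and let $C_{s+1}$ be the value of (7) for $C=C_s$. By Step 4, $H$ is hereditarily $c$-colorable for $c=C_h$.

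Let $P_s$ be the product of the numbers $q_i^{a+1}$ over a subtree of height $s$, so that $P_0=C_0$ and $P_h=P$. For fixed $a,h$ and $Q\to\infty$, all $q_i$ tend to infinity, and
$$C_{s+1}=\Theta\big(C_s^{a+1/a}\big),\qquad P_{s+1}\ge P_s^a\,C_s^{1+1/a}.$$
It follows that $P_s=\Omega(C_s^{\theta_s})$, where
$$\theta_0=1,\qquad\theta_{s+1}=\frac{a^2\theta_s+a+1}{a^2+1}.$$
This sequence converges to $a+1$. Fix $h$ with $\theta_h>a$. Then $D$ is fixed, and $P/(D+1)\ge c^a$ for all sufficiently large $Q$. Step 3 completes the proof. $\square$

By (6) and Theorem 10, there is no fixed $k$ for which $\chi'(H)/\Delta(H)$ is bounded by a polynomial in $\chi'_k(H)$. So the degree at which Theorem 3 tests the chromatic index has to grow if the bound is to remain polynomial. We do not know whether $\chi'(H)/\Delta(H)$ is bounded by some function of $\chi'_2(H)$ alone.
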